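# Counting Label Changes to Bound the Number of Nearest Neighbor Prototypes under Permutation Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of a nearest neighbor classifier is governed by the number of prototypes it stores. When the label of a binary vector is invariant under permutations of its $n$ coordinates, it depends only on the Hamming weight, and the weights split into $I$ intervals of constant label. Kilic, Sima and Bruck showed that $I$ prototypes always suffice, and that $I$ are necessary when all intervals have the same length. Whether other symmetric functions admit much smaller prototype sets remained open. We show that they do not: every symmetric function needs $\Omega(I/\log I)$ prototypes, in every dimension. The logarithm disappears once $n$ exceeds a fixed polynomial in $I$. We further prove that exactly $I$ prototypes are needed whenever the first and last intervals have length at least $I^6$, which covers almost all symmetric functions with $I=o(n^{1/7})$ intervals. Exactly $I$ are also needed whenever the interval lengths first decrease and then increase. The lower bounds apply to every classifier that predicts by the largest of several affine scores.

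## 1 Introduction

A nearest neighbor classifier stores labeled prototypes and gives each input the label of the closest one. Its memory and prediction time grow with the number of prototypes, and much work has gone into keeping that number small (Hart, 1968; Wilfong, 1991; Gottlieb et al., 2014). The limit of such compression is the *nearest neighbor complexity* $\mathrm{NN}(f)$ of Hajnal et al. (2022). It is the least number of prototypes in $\mathbb R^n$ that reproduce a labeling function $f$ on all of $\{0,1\}^n$.

Permutation-invariant, or *symmetric*, functions are a basic test case for this measure. If inputs are sorted before classification, two prototypes suffice, since $f$ is an affine function of the sorted vector. On raw inputs the cost can be much higher. Hajnal et al. (2022) showed that $n+1$ prototypes always suffice and that parity needs that many. Kilic et al. (2023) improved the upper bound to $I(f)$, the number of maximal intervals of Hamming weights on which $f$ is constant. They proved a matching lower bound for intervals of equal length.

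However, the case of unequal lengths was left open. To our knowledge, no lower bound growing with $I(f)$ was known for all symmetric functions.

The natural argument follows the main diagonal of the cube, which meets each Voronoi cell in a single segment. It fails because the diagonal contains no inputs other than its endpoints, and one cell can in fact serve many intervals. For example, let $n$ be even, represent parity with one cell per weight, and reflect half of the coordinates. The result represents parity or its negation, and one of its cells contains inputs of every even weight.

We show that such sharing never saves more than a logarithmic factor. For any $m$ prototypes, all but $O(m\log m)$ pairs of consecutive weights are met by a common cell, and the label cannot change across such a pair.

The paper makes four contributions.

- We determine the nearest neighbor complexity of every symmetric function up to a logarithmic factor:
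$$\frac{I(f)}{385\log_2(2I(f))}\le \mathrm{NN}(f)\le I(f).$$
- We remove the logarithm in high dimension. If $n>384\,I(f)^8$, then $\mathrm{NN}(f)>I(f)/3$.
- We prove $\mathrm{NN}(f)=I(f)$ for two broad families. The first has long end intervals and arbitrary labels in between. The second has interval lengths that decrease and then increase, and it contains the known equal-length case.
- For the first family, we show that $k$-nearest neighbor ($k$-NN) rules need $\Omega(I(f)/k^{1/3})$ prototypes.

## 2 Related Work

### 2.1 Prototype Selection and Nearest Neighbor Complexity

Condensing methods choose a small subset of the training data that classifies the rest correctly (Hart, 1968). Finding a smallest such subset is computationally hard (Wilfong, 1991), and Gottlieb et al. (2014) give approximation guarantees in metric spaces.

Hajnal et al. (2022) study the minimum number of prototypes as a complexity measure for Boolean functions. DiCicco et al. (2024) relate it to circuit classes and to the min-plus threshold functions of Hansen and Podolskii (2015). Anthony (2026) studies, among other questions, symmetric functions with prototypes confined to $\{0,1\}^n$, where exponentially many are typically needed. We allow arbitrary real prototypes, so our lower bounds also cover every method that selects prototypes from the data.

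### 2.2 Lower Bounds and Permutation Invariance

For polynomial classifiers, averaging over permutations reduces a symmetric problem to one variable. This shows that the threshold degree of $f$ is $I(f)-1$ (Minsky and Papert, 1969). Averaging does not preserve the number of prototypes. Our result shows that the two measures nevertheless agree up to a logarithmic factor on symmetric functions.

The earlier lower bound for parity rests on the theorem of Basu et al. (2008) about sparse sign-representing polynomials. The closest result to ours is the equal-length bound of Kilic et al. (2023). In contrast to both, our main argument needs no arithmetic structure in the labels.

We use several standard devices. Lemma C.2 is a pessimistic estimator in the sense of Raghavan (1988). Proposition 3.4 combines linear-algebraic rounding (Beck and Fiala, 1981) with anti-concentration along a chain (Erdős, 1945). Proposition 3.7 uses an extremal argument similar to the plank lemma of Bang (1951), processing one variable at a time as in Basu et al. (2008).

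## 3 Methods

### 3.1 Problem Definition

Let $f:\{0,1\}^n\to\{0,1\}$ be nonconstant and invariant under permutations of the coordinates. Then $f(x)=\varphi(|x|)$, where $|x|$ is the Hamming weight.

An *interval* of $f$ is a maximal run of weights in $\{0,\dots,n\}$ on which $\varphi$ is constant, and its *length* is the number of weights in it. We call the elements of $[n]=\{1,\dots,n\}$ *levels*. A level $t$ is a *boundary* if $\varphi(t-1)\ne\varphi(t)$. Thus $f$ has $I(f)$ intervals and $I(f)-1$ boundaries. The *span* $W(f)$ is the smallest number of consecutive levels containing all boundaries.

Labeled prototypes $a_1,\dots,a_m\in\mathbb R^n$ *represent* $f$ if, for every $x\in\{0,1\}^n$, every prototype at minimum Euclidean distance from $x$ has label $f(x)$. The least such $m$ is $\mathrm{NN}(f)$.

Minimizing $\|x-a_j\|^2$ is the same as maximizing $2\langle a_j,x\rangle-\|a_j\|^2$. We therefore work with arbitrary affine *scores*
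$$\ell_j(x)=b_j+\sum_{i=1}^n w_{ji}x_i,\qquad j\in[m].$$
For $J\subseteq[m]$, an index $j\in J$ *wins among $J$* at $x$ if $\ell_j(x)=\max_{j'\in J}\ell_{j'}(x)$. Ties are allowed. When $J=[m]$ we say simply that $j$ *wins*.

A level $t$ is *bridged* if some index wins both at an input of weight $t-1$ and at an input of weight $t$. In a representation of $f$, no boundary is bridged. It therefore suffices to bound the number of unbridged levels.

### 3.2 Methodology

We first divide the scores into layers. Each score receives a pool of coordinates along which it grows at least as fast as every score in its own layer or a later one. We then insert the layers in reverse order, while maintaining witnesses that many levels are bridged. When a new score destroys a witness, its pool lets us build another witness at a higher level. Counting the witnesses that cannot be rebuilt gives the general bound.

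For high-dimensional inputs we repair the diagonal argument. We find a line in the solid cube along which, at prescribed weights, the scores are ranked exactly as they are at actual inputs. A third argument, which grows subcubes inside the cells, gives an exact result with no condition on the dimension.

### 3.3 Prototypes and Intervals in Every Dimension

We start from the known upper bound.

**Lemma 3.1 (Kilic et al., 2023).** *Every symmetric $f$ satisfies $\mathrm{NN}(f)\le I(f)$.*

Our main result concerns arbitrary scores and does not involve labels.

**Theorem 3.2 (Unbridged levels).** *For any $m$ affine scores on $\{0,1\}^n$ and any $W$ consecutive levels, the number of these levels that are not bridged is at most*
$$m-1+384\,m\log_2(2m)\,\frac Wn .$$

Applying it to the boundaries of $f$ gives a lower bound that nearly matches Lemma 3.1.

**Corollary 3.3.** *Every symmetric $f$ with $I=I(f)$ satisfies*
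$$\mathrm{NN}(f)\ \ge\ \frac{I}{1+384\log_2(2I)\,W(f)/n}\ \ge\ \frac{I}{385\log_2(2I)}.$$

Both proofs appear in Appendix C.2. In particular, $\mathrm{NN}(f)=(1-o(1))I$ whenever the span is $o(n/\log I)$.

Only the affine form of the scores is used. The lower bound therefore holds for any number of classes, for $\ell_p$ distances with $1\le p<\infty$, and for a learned Mahalanobis metric shared by the prototypes.

### 3.4 High-Dimensional Inputs

When there are enough coordinates, the ranking of the scores at a few chosen weights can be reproduced by affine functions of the weight alone.

**Proposition 3.4 (Reduction to a line).** *Let $\ell_1,\dots,\ell_m$ be affine scores, and let $P$ be a set of $p\ge1$ integers, each lying strictly between $pm^5/2$ and $n-pm^5/2$. There are affine functions $h_1,\dots,h_m:\mathbb R\to\mathbb R$ and inputs $x^t\in\{0,1\}^n$ with $|x^t|=t$ such that*
$$\operatorname{sign}\big(\ell_a(x^t)-\ell_b(x^t)\big)=\operatorname{sign}\big(h_a(t)-h_b(t)\big)$$
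*for all $a,b\in[m]$ and $t\in P$. Here $\operatorname{sign}(0)=0$.*

On a line, each score is largest on a single interval. This gives the following bounds.

**Corollary 3.5.** *Let $f$ be symmetric, with $I=I(f)$.*

1. *If the first and last intervals both have length at least $I^6$, then $\mathrm{NN}(f)=I$.*
2. *If $n>384\,I^8$, then $\mathrm{NN}(f)\ge(I+2)/3$.*

For a uniformly random symmetric function with $I$ intervals, the boundaries form a uniform $(I-1)$-subset of $[n]$. The condition in part 1 then fails with probability at most $2I^7/n$. Hence Lemma 3.1 is exactly optimal for almost all such functions when $I=o(n^{1/7})$.

Proposition 3.4 preserves the entire ranking, so it also applies to $k$-NN. We say that prototypes represent $f$ by $k$-NN if, at every input $x$, some $k$ of them are strictly nearer than the rest and their majority label is $f(x)$.

**Corollary 3.6 ($k$-NN).** *Under the condition of Corollary 3.5(1), every $k$-NN representation of $f$ has $m=\Omega(I/k^{1/3})$ prototypes. In particular, $m=\Omega(I^{3/4})$ for every $k$.*

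The three statements are proved in Appendix C.3.

### 3.5 Ordered Interval Lengths

Our last result extends the equal-length theorem and holds in every dimension.

**Proposition 3.7.** *Suppose the interval lengths of a symmetric $f$, read in order of increasing weight, are first nonincreasing and then nondecreasing. Then $\mathrm{NN}(f)=I(f)$.*

Either part of the sequence may be empty, so all monotone sequences of lengths are included. The proof is in Appendix C.4.

## 4 Conclusion

The number of label changes along the Hamming weights determines the number of prototypes needed for a symmetric function, up to a logarithmic factor. It does so up to a factor of three in high dimension, and exactly for the two families above.

We have not proved $\mathrm{NN}(f)=I(f)$ for every symmetric function, and we know no counterexample. The logarithm in Theorem 3.2 comes mainly from a harmonic sum in the choice of layers. Removing it, and treating short end intervals exactly, remain open.

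---

# Supplementary Material

## A Algorithm

Write $\Lambda=\log_2(2m)$, so that $1+\frac12+\dots+\frac1m\le\Lambda$. The following procedure is used in the proof of Theorem 3.2.

**Algorithm 1 (Layers and pools).** The input is the matrix $(w_{ji})$, with $n\ge16m\Lambda$. Start with $J_1=[m]$ and $G_1=[n]$. For $q=1,2,\dots$, while $J_q\ne\emptyset$:

1. Assign each coordinate $i\in G_q$ to one index $j\in J_q$ that maximizes $w_{ji}$. Let $n_1\ge n_2\ge\cdots$ be the numbers of coordinates assigned to the indices of $J_q$.
2. Choose $r_q$ maximizing $r\,n_r$, and set $D_q=n_{r_q}$.
3. Let the *layer* $U_q$ consist of the $r_q$ indices that received the most coordinates. Give each $j\in U_q$ a *pool* $T_j$ consisting of exactly $D_q$ of its coordinates.
4. If $D_q\ge8\Lambda$, call these pools *large* and set $G_{q+1}=G_q$. Otherwise call them *small* and set $G_{q+1}=G_q\setminus\bigcup_{j\in U_q}T_j$.
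5. Set $J_{q+1}=J_q\setminus U_q$.

Let $Q$ be the number of layers. Then $J_Q=U_Q$ and $\sum_q r_q=m$.

## B Notations

| Notation | Description |
|---|---|
| $n$, $m$ | Input dimension and number of scores |
| $I(f)$, $W(f)$ | Number of intervals and span of the boundaries |
| $\ell_j$, $w_{ji}$ | Score $j$ and its coefficient on coordinate $i$ |
| $e_i$, $\mathbf 1_F$ | Unit vector and indicator vector of a set $F$ |
| $\Lambda$ | $\log_2(2m)$ |
| $J_q$, $G_q$ | Indices and coordinates available in round $q$ |
| $U_q$, $r_q$ | Layer $q$ and its size |
| $T_j$, $D_q$ | Pool of $j\in U_q$ and its size |
| $x(T)$ | $\sum_{i\in T}x_i$ |

## C Theoretical Analysis

### C.1 Lemmas

The first lemma records what Algorithm 1 provides.

**Lemma C.1.** *The output of Algorithm 1 has the following properties.*

1. *$|G_q|\ge n/2$ for all $q\le Q+1$.*
2. *$\sum_{q=1}^Q1/D_q\le2m\Lambda/n$.*
3. *If $j\in U_q$ wins among $J_q$ at $x$, and $i\in T_j$ has $x_i=0$, then $j$ wins among $J_q$ at $x+e_i$.*

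*Proof.* Each index causes fewer than $8\Lambda$ coordinates to be removed, and $8m\Lambda\le n/2$. This proves part 1.

By the choice of $r_q$, we have $n_r\le r_qD_q/r$ for every $r$. Summing over $r$ gives $n/2\le|G_q|\le r_qD_q\Lambda$. Hence $1/D_q\le2r_q\Lambda/n$, and part 2 follows.

For part 3, a coordinate $i\in T_j$ satisfies $w_{ji}\ge w_{j'i}$ for all $j'\in J_q$. ∎

Pools of different layers can overlap, so moving along one pool may use up another. To control this, say that $x\in\{0,1\}^n$ has *load at most $\tau$* if
$$\sum_{j:\ T_j\text{ large}}2^{x(T_j)}\,e^{-\tau|T_j|}\le m.$$
The zero vector has load at most $0$.

**Lemma C.2.** *Suppose $x$ has load at most $\tau$.*

1. *If $Z$ is a nonempty set of coordinates on which $x$ is zero, then for some $i\in Z$ the point $x+e_i$ has load at most $\tau+1/|Z|$.*
2. *If $\tau\le1/4$, then $x(T)\le|T|/2$ for every large pool $T$.*

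*Proof.* Choose $i\in Z$ uniformly. For every pool $T$,
$$\mathbb E\,2^{(x+e_i)(T)}=2^{x(T)}\Big(1+\frac{|T\cap Z|}{|Z|}\Big)\le2^{x(T)}e^{|T|/|Z|}.$$
The defining sum for $x+e_i$, with parameter $\tau+1/|Z|$, therefore has expectation at most $m$. This proves part 1.

For part 2, each term of the sum is at most $m$, and $|T|\ge8\Lambda$. Thus
$$x(T)\le\log_2m+\tau|T|\log_2e\le\Big(\frac18+\frac{\log_2e}{4}\Big)|T|<\frac{|T|}2.\qquad∎$$

### C.2 Prototypes and Intervals in Every Dimension

We first treat the lowest levels of the cube.

**Lemma C.3.** *If $1\le W\le n/32$, then at most $m-1+128\,m\Lambda W/n$ levels in $[W]$ are unbridged.*

*Proof.* If $n<16m\Lambda$, the bound exceeds $W$ and there is nothing to prove. Otherwise run Algorithm 1. Let $B$ be the set of unbridged levels in $[W]$, and place one *token* on each level of $B$.

We process stages $q=Q,Q-1,\dots,1$, in which tokens may be moved, charged or discarded. A token at level $t$ carries inputs $x^-$ and $x^+$ of weights $t-1$ and $t$. Let $\chi$ denote its total charge so far. After stage $q$, the remaining tokens will satisfy:

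- **(a)** They occupy distinct levels of $B$.
- **(b)** The inputs of each token are supported in $G_q$.
- **(c)** Each token has $\chi\le1/8$, and its inputs have load at most $1/8+\chi$.
- **(d)** For each token, some index wins among $J_q$ at both $x^-$ and $x^+$.

*Initialization.* Start at the zero vector and switch on $W$ coordinates of $G_{Q+1}$, one at a time, using Lemma C.2(1). At least $n/2-W\ge n/4$ coordinates are available at each step. The resulting inputs of weights $0,\dots,W$ therefore have load at most $4W/n\le1/8$.

Give the token at level $t$ the inputs of weights $t-1$ and $t$, and charge $0$. Conditions (a) to (c) hold with $q=Q+1$. If $U_Q$ consists of a single index, all four conditions hold with $q=Q$, and we skip stage $Q$. In either case at most $m-1$ stages are carried out.

*Stage $q$.* Call a token *captured* if an index of $U_q$ wins among $J_q$ at one of its two inputs. When $q=Q$, every token is captured. When $q<Q$, the common winner of an uncaptured token among $J_{q+1}$ still wins among $J_q$. We leave uncaptured tokens unchanged.

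If there are captured tokens, let their levels be $t_1<\dots<t_s$. Discard the token at $t_s$. For each $k<s$, we try to move the token at $t_k$ to $t_{k+1}$.

Choose one of its inputs $y$ and an index $j\in U_q$ that wins among $J_q$ at $y$. Put $g_k=t_{k+1}-|y|$. Since $|y|\in\{t_k-1,t_k\}$,
$$1\le g_k\le2(t_{k+1}-t_k).\tag{1}$$
Charge the token $4g_k/D_q$. If its total charge now exceeds $1/8$, discard it.

Otherwise $g_k\le D_q/32$, and we carry out the move. The input $y$ is zero on at least $D_q/2$ coordinates of $T_j$. For a small pool this holds because $y$ is supported in $G_{q+1}$, which is disjoint from $T_j$. For a large pool it follows from (c) and Lemma C.2(2).

Switch on $g_k$ of these coordinates, one at a time, using Lemma C.2(1). At least $D_q/4$ are available at each step, so the load bound rises by at most $4g_k/D_q$. By Lemma C.1(3), $j$ wins among $J_q$ at every point of this path. The last two points have weights $t_{k+1}-1$ and $t_{k+1}$, and they become the inputs of the token.

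Conditions (c) and (d) now hold. Condition (b) holds because $T_j\subseteq G_q$. Condition (a) holds because the moved tokens go to distinct levels, each vacated in this stage.

*Counting.* A token remaining at the end would, by (a) and (d) with $J_1=[m]$, show that a level of $B$ is bridged. Hence all $|B|$ tokens are discarded.

At most $m-1$ tokens are discarded for being the highest captured token of a stage. Every other token has received charge greater than $1/8$. By (1), the charges in stage $q$ sum to at most $8W/D_q$. By Lemma C.1(2), all charges together sum to at most $16m\Lambda W/n$. Therefore
$$|B|\le m-1+128\,m\Lambda W/n.\qquad∎$$

**Theorem 3.2 (restated).** *Among any $W$ consecutive levels, at most $m-1+384\,m\Lambda W/n$ are unbridged.*

*Proof.* For $n<64$ the bound exceeds $W$, so assume $n\ge64$.

First let $W\le n/64$, and let the levels be $a+1,\dots,a+W$. Replacing each $x_i$ by $1-x_i$ keeps the scores affine and sends level $t$ to level $n+1-t$. We may therefore assume $a\le n/2$.

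Fix $a$ coordinates to $1$. This gives affine scores on a cube of dimension $n-a\ge n/2$. If level $t$ is bridged there, then level $a+t$ is bridged in the original cube. Since $W\le(n-a)/32$, Lemma C.3 bounds the number of unbridged levels by $m-1+256\,m\Lambda W/n$.

For general $W$, split the levels into consecutive blocks of size $\lfloor n/64\rfloor\ge n/128$, with a possibly shorter last block. There are at most $1+128W/n$ blocks. Summing over them gives
$$(m-1)\Big(1+\frac{128W}n\Big)+\frac{256\,m\Lambda W}n\le m-1+\frac{384\,m\Lambda W}n.\qquad∎$$

**Proof of Corollary 3.3.** Let $m=\mathrm{NN}(f)$. By Lemma 3.1, $m\le I$. The $I-1$ boundaries are unbridged and lie among $W(f)$ consecutive levels. Theorem 3.2 gives
$$I\le m\big(1+384\log_2(2I)\,W(f)/n\big).$$
This is the first inequality. The second follows from $W(f)\le n$. ∎

### C.3 High-Dimensional Inputs

**Proof of Proposition 3.4.** Put $L=pm^3$ and $R=L\binom m2$. Then $R\le pm^5/2$, so $R<t<n-R$ for all $t\in P$. For $a<b$, write $\Delta^{ab}_i=w_{ai}-w_{bi}$.

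*Reserving coordinates.* Consider the pairs $a<b$ in turn. Among the coordinates not yet reserved, reserve $L$ with the largest values of $\Delta^{ab}_i$, and then $L$ others with the smallest values. Match them into $L$ *couples*, each with one high and one low member.

Let $F$ be the set of the $n-2R>0$ coordinates that are never reserved, and define
$$\rho_{ab}=\max_{i\in F}\Delta_i^{ab}-\min_{i\in F}\Delta_i^{ab}.$$
In every couple reserved for $(a,b)$, the value of $\Delta^{ab}$ on the high member exceeds its value on the low member by at least $\rho_{ab}$.

*Choosing the line.* For each pair, choose $\kappa_{ab}\in\{0,\dots,L\}$ uniformly and independently. Switch on the high member in its first $\kappa_{ab}$ couples and the low member in its other couples. This defines a vector $y$ of weight $R$ that vanishes on $F$. Set
$$z(t)=y+\frac{t-R}{|F|}\mathbf 1_F,\qquad h_j(t)=\ell_j(z(t)).$$

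Fix $t\in P$ and a pair with $\rho_{ab}>0$, and condition on the choices for all other pairs. Raising $\kappa_{ab}$ by one raises $h_a(t)-h_b(t)$ by at least $\rho_{ab}$. Therefore
$$\Pr\Big[|h_a(t)-h_b(t)|\le\frac{m\rho_{ab}}2\Big]\le\frac{m+1}{L+1}.$$
There are at most $p\binom m2$ such events, and $p\binom m2(m+1)<L+1$. We can thus fix $y$ so that
$$|h_a(t)-h_b(t)|>m\rho_{ab}/2\quad\text{whenever }t\in P\text{ and }\rho_{ab}>0.\tag{2}$$

*Rounding.* Fix $t\in P$. Consider the polytope of vectors $u\in[0,1]^F$, extended by zero outside $F$, that satisfy
$$\sum_{i\in F}u_i=t-R,\qquad(\ell_j-\ell_1)(y+u)=h_j(t)-h_1(t)\quad(j=2,\dots,m).$$
It contains $z(t)-y$. Since there are only $m$ equations, a vertex $u$ of this polytope has at most $m$ fractional coordinates. Their sum is an integer, so we can round them to $0$ or $1$ while preserving that sum. Call the result $v$, and put $x^t=y+v$. Then $|x^t|=t$.

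The vector $v-u$ is supported in $F$, has coordinate sum zero, and has $\ell_1$ norm at most $m$. Subtracting from $\Delta^{ab}$ the midpoint of its range on $F$ gives
$$\big|(\ell_a-\ell_b)(x^t)-(h_a(t)-h_b(t))\big|=|\langle\Delta^{ab},v-u\rangle|\le m\rho_{ab}/2.$$
If $\rho_{ab}=0$, the two differences are equal. Otherwise they have the same sign by (2). ∎

**Proof of Corollary 3.5.** Take a representation with $m\le I-1$ prototypes. If there is none, both parts follow from Lemma 3.1.

Call a boundary $t$ *interior* if $I^6\le t\le n+1-I^6$. We claim that there are at most $m-1$ interior boundaries.

Let them be $t_1<\dots<t_s$, with $s\ge1$, and let $P=\{t_k-1,\ t_k:k\in[s]\}$. Then $p\le2(I-1)$, so $pm^5/2\le(I-1)^6<I^6-1$. Proposition 3.4 therefore applies.

Put $t_0=t_1-1$. For $0\le k\le s$, choose $j_k$ maximizing $h_j(t_k)$. Suppose $j_k=j_{k'}$ for some $k<k'$. Since the $h_j$ are affine, this index is a maximizer on all of $[t_k,t_{k'}]$, which contains $t_{k'}-1$ and $t_{k'}$. By Proposition 3.4, it wins at inputs of both weights. Then the boundary $t_{k'}$ is bridged, which is impossible. So $j_0,\dots,j_s$ are distinct, and $s\le m-1$.

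In part 1, all $I-1$ boundaries are interior. This contradicts $m\le I-1$, so $\mathrm{NN}(f)=I$.

In part 2, apply Theorem 3.2 to the first $I^6$ levels and to the last $I^6$ levels. Since $m\Lambda\le I^2$, we have $384\,m\Lambda I^6/n<1$. Each of these two ranges therefore contains at most $m-1$ boundaries. All other boundaries are interior, so $I-1\le3(m-1)$. ∎

**Proof of Corollary 3.6.** We use the following theorem of Dey (1998). For $m$ lines in general position in the plane and $1\le k<m$, the set of the $k$ lowest lines changes $O(mk^{1/3})$ times as a vertical line sweeps the plane.

If $m\ge I$, there is nothing to prove. Otherwise apply Proposition 3.4, as in the previous proof, to the weights $t-1$ and $t$ for all boundaries $t$. At each of these weights, the $k$ lowest of the lines $-h_j$ lie strictly below the rest and correspond to the $k$ nearest prototypes. A small perturbation puts the lines in general position without changing these sets.

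For each boundary $t$, the sets at $t-1$ and $t$ differ, because their majority labels differ. Hence $I-1=O(mk^{1/3})$. The second bound follows from $k\le m$. ∎

### C.4 Ordered Interval Lengths

**Proof of Proposition 3.7.** Begin with a shortest interval and repeatedly add a shortest interval adjacent to those already chosen. By the hypothesis, this orders the intervals so that their lengths satisfy $g_1\le\dots\le g_I$. For each $k$, the first $k$ intervals form a run of consecutive weights.

Start from an input whose weight is the lowest weight of the first interval in this order. Free its coordinates one at a time, obtaining a growing face of the cube. Freeing a zero extends the range of weights of the face upward by one, and freeing a one extends it downward. Choose the sequence so that the intervals are covered in the above order. Then:

> $(*)$ If $d+1\le g_1+\dots+g_k$, all weights of the face with $d$ free coordinates lie in the first $k$ intervals.

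Let $\xi_i\in\{0,1\}$ indicate that coordinate $i$ differs from its starting value. Take any representation of $f$, and regard its scores as affine functions of $\xi$. Put $M=\max_j\ell_j(0)$.

We maintain a number $\lambda_i$ for each free coordinate, and write $\tilde\ell_j(\xi)=\ell_j(\xi)-\sum_{i\text{ free}}\lambda_i\xi_i$. We also maintain a list of distinct indices $j$, each with a subcube $C_j$ of the current $d$-dimensional face, such that:

- **(i)** $\tilde\ell_j\le M$ on the face, for all $j\in[m]$;
- **(ii)** $\tilde\ell_j=M$ on $C_j$, for all listed $j$;
- **(iii)** $\sum_{j\text{ listed}}(\dim C_j+1)=d+1$.

Initially the list contains one winner at $\xi=0$, with $C_j=\{0\}$.

When coordinate $i$ is freed, choose the least real $\lambda_i$ for which (i) holds on the new half of the face. Then $\tilde\ell_j(\xi+e_i)=M$ for some index $j$ and some $\xi$ in the old face. There are two cases.

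- If $j$ is not listed, append it with $C_j=\{\xi+e_i\}$.
- If $j$ is listed, then $\tilde\ell_j(\xi)\le M$ shows that the coefficient of $\xi_i$ in $\tilde\ell_j$ is nonnegative. By (i) and (ii), $\tilde\ell_j=M$ on $C_j+e_i$. Replace $C_j$ by $C_j\cup(C_j+e_i)$.

Conditions (i) to (iii) are preserved in both cases.

By (i) and (ii), a listed index $j$ wins throughout $C_j$. This subcube has $\dim C_j+1$ consecutive weights, so they all lie in one interval of $f$. That interval stays the same as $C_j$ grows.

We show by induction that, for $k\le I$, the interval of the $k$-th listed index has length at most $g_k$. When this index is appended, (iii) and the induction hypothesis give
$$d+1\le g_1+\dots+g_{k-1}+1\le g_1+\dots+g_k.$$
By $(*)$, its interval is among the first $k$, all of which have length at most $g_k$.

If the final list had $r<I$ entries, (iii) would give $n+1\le g_1+\dots+g_r<n+1$. Hence $m\ge I$, and Lemma 3.1 gives equality. ∎
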